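# ProxConnect Is Optimal Among Stable Algorithms for Training Quantized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized networks are usually trained by gradient steps passed through a quantizer. Existing theory does not say whether a different algorithm would find better discrete weights. We answer this question for Gaussian inputs, a sample size proportional to the dimension, and networks whose quantized first layer has a fixed number of units, followed by any Lipschitz network. We proceed in four steps: (a) we design ProxConnect (PC) schedules that steer the histograms of the weights and of the pre-activations; (b) we show that every stable algorithm, meaning one whose output is Lipschitz in the data, determines such a schedule; (c) we prove that PC follows this schedule in a number of steps independent of the dimension; (d) we conclude that a finite grid search over PC schedules matches the loss of every stable algorithm, regardless of that algorithm's running time. Since PC is itself stable, the two classes have the same power.

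## 1 Introduction

BinaryConnect [1] evaluates gradients at quantized weights and accumulates them in continuous ones. Later methods replace its sign function with a quantizer that hardens during training [2, 3]. Dockhorn et al. [4] unified these methods as *ProxConnect*, derived it from the generalized conditional gradient algorithm, and observed that any proximal map can serve as the quantizer.

The purpose of all these methods is to find good *discrete* weights, and the available guarantees say little about that. The bounds in [4] contain an uncontrolled term once the regularizer is nonconvex. Other results have an error floor set by the grid spacing [5], or recover a planted binary vector from a number of samples superlinear in the dimension [6]. When the numbers of samples and weights are comparable, the sharpest results concern a single neuron and use message passing or linear programming [7–10]. It is therefore natural to ask whether gradient-based quantization gives something up.

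The global optimum is not a suitable benchmark, because it can be out of reach of broad classes of algorithms even for the binary perceptron [10]. We use the benchmark of Huang and Sellke [11]: all algorithms that depend on the data in a Lipschitz way. We show that PC, with a suitable schedule, does as well as every one of them.

- In Section 3, we construct a proximal quantizer and a surrogate loss from a path of target histograms.
- In Section 4, we decompose an arbitrary stable algorithm into small random moves. We show that these moves can be imitated at *every* point with nearly the same histograms, and that gradient steps do as well as the best move.
- In Section 5, we prove our main result (Theorem 5.1). One schedule from a finite, dimension-independent list reproduces the weight histogram, the pre-activation histogram and the Gram matrix of any given stable algorithm. Optimality follows for every Lipschitz loss and every finite quantization set (Corollary 5.2).

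Proofs omitted from the main text are in Appendix A.

## 2 Background

There are $n=\lfloor\alpha d\rfloor$ samples, each consisting of $p$ tokens in $\mathbb R^d$. We stack them in $X\in\mathbb R^{np\times d}$, whose entries are independent $\mathcal N(0,1/d)$. The algorithm also receives deterministic labels $y\in[-1,1]^n$ and reference weights $U\in[-1,1]^{d\times k'}$ with $U^\top U/d\succeq c_0I$. We allow $k'=0$. The trainable weights are $W\in\mathbb R^{d\times k}$. The numbers $\alpha,c_0>0$ and $p,k,k'$ are fixed while $d\to\infty$.

Put $m=k+k'$, $m'=pm+1$, and

$$V=(W,U)\in\mathbb R^{d\times m},\qquad R_i=\big((XV)_i,\,y_i\big)\in\mathbb R^{m'},$$

where $(XV)_i$ is the block of $p$ rows belonging to sample $i$. Given a finite set $Q\subset[-1,1]$ and a Lipschitz function $\Phi$, the problem is

$$\min_{W\in Q^{d\times k}}\ \mathcal L(W):=\frac1n\sum_{i=1}^n\Phi(R_i).\tag{1}$$

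The function $\Phi$ contains the loss and all layers after the first, and it need not be convex. With $k'=0$, (1) is the problem of fitting given labels, and it includes the binary perceptron. With $k'=k$, it includes the problem of quantizing a pretrained network whose first layer is $U$.

We summarize $W$ by three statistics:

$$\mu(W)=\frac1d\sum_{j}\delta_{V_j},\qquad \nu(X,W)=\frac1n\sum_i\delta_{R_i},\qquad q(W)=\frac1dV^\top V.$$

The first records how well $W$ is quantized. The second determines the training loss. The third determines the loss on a fresh Gaussian input.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For any array $M$, we set $|M|=\|M\|_F/\sqrt d$. With $C_0=2+\sqrt{\alpha p}$, the event $\|X\|>C_0$ has probability at most $e^{-d/2}$.

**Stable algorithms.** A map $\mathcal A:\mathbb R^{np\times d}\to[-1,1]^{d\times k}$ is *$L$-stable* if

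$$|\mathcal A(X)-\mathcal A(X')|\le L\|X-X'\|_F\quad\text{for all }X,X'.$$

This is the normalization of [11]. The map may depend arbitrarily on $d$, $U$ and $y$, and it need not be efficiently computable. For a randomized algorithm we fix the seed.

For example, take any method that starts from bounded arrays and applies a bounded number of Lipschitz maps and products with $X$ or $X^\top$. It is Lipschitz on the convex set $\{\|X\|\le C_0\}$, and it becomes stable once we project its input onto this set and clip its output. This covers gradient methods with Lipschitz gradients and quantizers, as well as approximate message passing.

**ProxConnect (PC).** Let $\mathsf P^\eta_{\mathsf r}(W^*)=\arg\min_W\frac1{2\eta}\|W-W^*\|_F^2+\mathsf r(W)$. Fix $\lambda\in(0,1]$. We study the update

$$W^*\leftarrow(1-\lambda)W^*+\lambda\big(W-\eta\nabla\ell(W)\big),\qquad W\leftarrow\mathsf P^\eta_{\mathsf r}(W^*).\tag{2}$$

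Up to a rescaling of $W^*$, this is PC in the conditional gradient form of [4, Section 4.2 and Theorem A.3], with smoothing parameter $1/\eta$, applied to $\ell-\frac1{2\eta}\|\cdot\|_F^2$. The subtracted quadratic cancels the one that the smoothing introduces, and it is constant on binary weights. The choice $\lambda=1$ gives ProxQuant [3].

**Algorithmic thresholds.** For even spin glasses, Huang and Sellke [11] bounded the performance of Lipschitz algorithms by the value known from message passing [12]. Huang, Sellke and Sun [9] characterized what Lipschitz algorithms can reach for a single neuron, through a stochastic control problem. Montanari and Zhou [13] gave message passing algorithms for several neurons. The preprint [10] studies the algorithmic capacity of the binary perceptron using message passing, linear programming and rounding. We know of no earlier proof that a gradient-based quantization method is optimal in this class, or that any algorithm is optimal in it for general multi-neuron problems (1).

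We borrow several ideas. Small steps chosen from the Hessian go back to Subag [14]; see also [15]. Concentration that is uniform over all starting points, and gradually revealed disorder, appear in [16, 17]. Following a path by decreasing a squared distance is Blackwell's approachability argument [18]. Averaging the coefficients of a process given its position is Gyöngy's mimicking construction [19]. The only external results that our proofs use are textbook facts, chiefly Gaussian concentration, the Gaussian Poincaré inequality and the Sobolev embedding.

## 3 What Makes a Good Schedule?

A quantizer that hardens during training moves the weight histogram toward $Q$. We prescribe this motion directly, and we do the same for the pre-activations. Histograms are compared by a kernel distance [20].

Fix $\theta\in(0,1)$, the torus $\mathbb T=\mathbb R/\theta^{-1}\mathbb Z$, and $s=m'+5$. The Sobolev spaces $H^s(\mathbb T^m)$ and $H^s(\mathbb T^{m'})$, with inner product $\sum_{|\beta|\le s}\int\partial^\beta f\,\partial^\beta g$, embed in $C^4$. In either space, let $\mathsf e(x)$ represent evaluation at $x$, so that $(f,\mathsf e(x))_{H^s}=f(x)$. The map $\mathsf e$ is bounded and has three bounded derivatives. For a finite signed measure $\rho$, put $\mathsf e(\rho)=\int\mathsf e\,d\rho$.

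Draw independent dithers $\zeta_j\sim\mathcal N(0,\theta^2I_m)$ and $\zeta_i'\sim\mathcal N(0,\theta^2I_{m'})$ once, before training. Define

$$S(X,W)=(S_1,S_2,S_3)=\Big(\frac1d\sum_j\mathsf e(V_j+\zeta_j),\ \ \frac1n\sum_i\mathsf e(R_i+\zeta_i'),\ \ q(W)\Big).$$

This is a point of the Hilbert space $\mathsf H=H^s(\mathbb T^m)\oplus H^s(\mathbb T^{m'})\oplus\mathrm{Sym}_m$. We denote its inner product by $(\cdot,\cdot)$ and its norm by $\|\cdot\|$.

Let $\mathcal K\subset\mathsf H$ consist of the triples $(\mathsf e(\rho),\mathsf e(\rho'),q)$ in which $\rho,\rho'$ are probability measures and $q\succeq0$ has entries in $[-1,1]$. This set is convex and compact, and it does not depend on $d$.

A *schedule* consists of:

- numbers $\theta,\varsigma,\eta\in(0,1)$ and positive integers $T,K$;
- targets $\sigma_t=(\sigma_{t,1},\sigma_{t,2},\sigma_{t,3})\in\mathcal K$ for $t=1,\dots,T$;
- an initialization rule, which partitions $[-1,1]^{k'}$ into finitely many cells and gives each cell a finitely supported law on $[-1,1]^k$.

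Training also anneals Gaussian noise in the inputs. Let $h=1/T$, and let $B_t$ be an independent random walk with $B_0=0$ whose increments have i.i.d. $\mathcal N(0,h/d)$ entries. Set $X_t=thX+B_t-thB_T$. Then $X_0=0$ and $X_T=X$, and the increments of $X_t$ are independent copies of $\sqrt hX$. The loss and the regularizer of stage $t$ are

$$\ell_t(W)=\frac d2\|S_2(X_t,W)-\sigma_{t,2}\|^2,\qquad \mathsf r_t(W)=\frac d2\|S_1(W)-\sigma_{t,1}\|^2+\frac d2\|q(W)-\sigma_{t,3}\|_F^2.$$

**The algorithm.** Draw the rows of $W_0$ independently, taking row $j$ from the law of the cell that contains $U_j$. Then perform the following stage for $t=1,\dots,T$.

1. Set $W=W_{t-1}+\sqrt{\varsigma h}\,N_t$, where $N_t$ has fresh standard Gaussian entries. Set $W^*=W+\eta\nabla\mathsf r_t(W)$.
2. Apply (2) $K$ times with $\ell_t$ and $\mathsf r_t$, and call the result $W_t$.

From now on, $C$ and the constants in $O(\cdot)$ depend only on $\alpha,c_0,p,k,k',L,\theta$, unless we indicate otherwise. The symbol $o(1)$ denotes a quantity that vanishes as $d\to\infty$ with all other parameters fixed, uniformly in $\mathcal A,U,y$ and in the points considered.

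**Proposition 3.1.** *We have $\nabla^2\mathsf r_t\succeq-CI$ everywhere. Hence, for $\eta\le1/(2C)$, the quantizer $\mathsf P^\eta_{\mathsf r_t}$ is single-valued, is $2$-Lipschitz, and equals $(\mathrm{id}+\eta\nabla\mathsf r_t)^{-1}$.*

## 4 Demystifying Stable Algorithms

The objective $\ell_t+\mathsf r_t$ is nonconvex, and most paths of targets cannot be followed. We now extract from any stable algorithm a path that can.

### 4.1 A Stable Algorithm is a Sequence of Small Moves

Let $\dot X$ be a fresh copy of the data matrix. A *move* is a random matrix $\Delta\in\mathbb R^{d\times k}$, coupled in any way with $\dot X$, that has mean zero and covariance at most $L^2I_{dk}$. Its *velocity* at a fixed point $(X,W)$ is

$$\mathsf v(X,W;\Delta)=\frac12\,\mathbf E\,\frac{d^2}{dz^2}S(X+z\dot X,\,W+z\Delta)\Big|_{z=0}\in\mathsf H.$$

We pad arrays with zeros where needed, so $\Delta$ has zeros in the columns of $U$ and the label coordinate never moves. Put

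$$u=X\Delta+\dot XV,\qquad a_j=\mathbf E\,\Delta_j\Delta_j^\top,\qquad b_i=\mathbf E\,(\dot X\Delta)_i,\qquad c_i=\mathbf E\,u_iu_i^\top.\tag{3}$$

For $\varphi=(f_1,f_2,\Lambda)\in\mathsf H$, the chain rule gives

$$(\varphi,\mathsf v)=\frac1d\sum_j\Big\langle\tfrac12\nabla^2f_1(V_j+\zeta_j)+\Lambda,\ a_j\Big\rangle+\frac1n\sum_i\Big[\langle\nabla f_2(R_i+\zeta_i'),b_i\rangle+\tfrac12\langle\nabla^2f_2(R_i+\zeta_i'),c_i\rangle\Big].\tag{4}$$

Given an $L$-stable $\mathcal A$, define its Doob martingale and its path of statistics:

$$M_t=\mathbf E[\mathcal A(X_T)\mid X_t],\qquad\Delta^{\mathcal A}_t=\frac{M_{t+1}-M_t}{\sqrt h},\qquad\sigma^{\mathcal A}_t=\mathbf E\,S(X_t,M_t)\in\mathcal K.$$

The last expectation includes the dithers.

**Proposition 4.1.** *Given $X_t$, the increment $\Delta_t^{\mathcal A}$ is a move with respect to $\dot X=(X_{t+1}-X_t)/\sqrt h$. The mean velocity $\bar{\mathsf v}_t=\mathbf E\,\mathsf v(X_t,M_t;\Delta^{\mathcal A}_t)$ satisfies $\|\bar{\mathsf v}_t\|\le C$ and*

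$$\sigma^{\mathcal A}_{t+1}-\sigma^{\mathcal A}_t=h\bar{\mathsf v}_t+O(h^{3/2}).$$

### 4.2 Every Move Can Be Imitated

PC does not know $M_t$, and its iterate may be far from it. The next result shows that only the statistics of the iterate matter.

**Theorem 4.2.** *Suppose $q(M_0)\succeq c_1I$ with $c_1>0$, and allow $C$ to depend on $c_1$. For each $t<T$ there is a set $\mathcal X_t\subset\{\|X\|\le C_0\}$ with $\Pr(X_t\in\mathcal X_t)=1-o(1)$ that has the following property. For all $X\in\mathcal X_t$, all dithers, and all $W$ such that $\varphi=S(X,W)-\sigma_t^{\mathcal A}$ has norm at most $2$,*

$$\inf_{\text{moves }\Delta}\ (\varphi,\mathsf v(X,W;\Delta))\ \le\ (\varphi,\bar{\mathsf v}_t)+C\|\varphi\|^2+o(1).$$

The statement can hold for all $W$ because the left-hand side concentrates at speed $d^2$, while there are only $e^{O(d)}$ essentially different points $W$. It is essential that the error is *quadratic* in $\varphi$. A linear error would allow the iterate to drift away from the path.

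### 4.3 Gradient Steps Match the Best Move

PC never searches for a move, and it does not need to.

**Theorem 4.3.** *For every $\delta>0$ there are $\varsigma,\eta,K,h_0$, independent of $d$, such that the following holds for $h\le h_0$. Fix the dithers, a target $\sigma\in\mathcal K$, a matrix $X$ with $\|X\|\le C_0$, and $W$ such that $\varphi=S(X,W)-\sigma$ has norm at most $2$. Let $W^+$ be the result of one stage started from $W$, with target $\sigma$ and data $X^+=X+\sqrt h\dot X$. Then*

$$\mathbf E\min\Big\{\tfrac12\|S(X^+,W^+)-\sigma\|^2,\,1\Big\}\ \le\ \tfrac12\|\varphi\|^2+h\inf_{\text{moves }\Delta}(\varphi,\mathsf v(X,W;\Delta))+\delta h+o(1).$$

A move can gain in two ways: by correlating with the change that fresh data causes in the gradient, or by using negative curvature. Gradient steps collect the first gain when they respond to the new gradient. They collect the second by amplifying the injected noise.

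## 5 Stable Algorithms $\subseteq$ ProxConnect

Let $\mathcal W_1$ denote the $1$-Wasserstein distance.

**Theorem 5.1.** *Fix $\alpha,c_0,p,k,k',\lambda$, and let $L,\varepsilon>0$. There are a finite list of schedules and a number $d_0$ with the following property. For every $d\ge d_0$, all $U,y$ as in Section 2, and every $L$-stable algorithm $\mathcal A$, some schedule in the list produces $W_T$ such that, with probability at least $1-\varepsilon$,*

$$\mathcal W_1\big(\mu(W_T),\mathbf E\mu(\mathcal A(X))\big)+\mathcal W_1\big(\nu(X,W_T),\mathbf E\nu(X,\mathcal A(X))\big)+\|q(W_T)-\mathbf Eq(\mathcal A(X))\|_F\le\varepsilon.\tag{5}$$

*In particular, the number of gradient steps does not depend on $d$.*

*Proof.* In this proof, $C'$ denotes constants that depend only on $\alpha,p,k,k'$. We choose $\theta$ and $\delta$ at the end.

*Nondegeneracy.* A random choice of signs shows that there is $\Xi\in\{\pm1\}^{d\times k}$ with $\Xi^\top\Xi/d=I+o(1)$ and $\Xi^\top(\mathbf E\mathcal A,U)/d=o(1)$. Replace $\mathcal A$ by $(1-\theta)\mathcal A+\theta\Xi$. The new algorithm is $L$-stable, and its mean statistics differ from the old ones by at most $C'\theta$.

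Write $M_0=\bar M+\theta\Xi$, so that $|\bar M|\le\sqrt k$. At a unit vector $(v,v')\in\mathbb R^k\times\mathbb R^{k'}$, the quadratic form $q(M_0)$ equals $|\bar Mv+Uv'|^2+\theta^2\|v\|^2+o(1)$. Since $c_0\|v'\|^2\le2|\bar Mv+Uv'|^2+2k\|v\|^2$, we get $q(M_0)\succeq c_1I$ for large $d$, with $c_1=c_1(\theta,c_0,k)>0$.

*The list.* Take $\varsigma,\eta,K$ from Theorem 4.3, and take $h=1/T$ sufficiently small. Fix a finite $h^2$-net of $\mathcal K$. Fix a partition of $[-1,1]^{k'}$ into cells of diameter at most $\delta$ and a finite $\delta$-net of $[-1,1]^k$. Also fix a finite $\delta$-net, in total variation, of the laws on the latter net. The list consists of all schedules built from these finite sets.

Given $\mathcal A$, choose targets with $\|\sigma_t-\sigma_t^{\mathcal A}\|\le h^2$. For each cell, choose the law that approximates the empirical law of the corresponding rows of $M_0$, rounded to the net. Define

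$$\mathcal E_t=\min\big\{\tfrac12\|S(X_t,W_t)-\sigma_t^{\mathcal A}\|^2,\,1\big\}.$$

We have $\mathcal W_1(\mathbf E\mu(W_0),\mu(M_0))\le C'\delta$. The statistic $S_2(X_0,W)$ does not depend on $W$, and each component of $S(X_0,W_0)$ is an average of independent bounded terms. Hence $\mathbf E\mathcal E_0\le C\delta^2+o(1)$.

*Tracking.* Condition on the dithers and on $X_\tau,W_\tau$ for $\tau\le t$. The increment $X_{t+1}-X_t$ is independent of these. If $\mathcal E_t=1$, then $\mathcal E_{t+1}\le\mathcal E_t$. Otherwise, suppose $X_t\in\mathcal X_t$ and let $\varphi=S(X_t,W_t)-\sigma_t^{\mathcal A}$, so that $\|\varphi\|<\sqrt2$. By Proposition 4.1,

$$S(X_t,W_t)-\sigma_{t+1}=\varphi-h\bar{\mathsf v}_t+O(h^{3/2}),$$

which has norm at most $2$. Velocities are bounded by Lemma A.1(ii), and $x\mapsto\min\{\frac12\|x\|^2,1\}$ is Lipschitz. Theorem 4.3 followed by Theorem 4.2 therefore gives

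$$\begin{aligned}\mathbf E[\mathcal E_{t+1}\mid\text{past}]&\le\tfrac12\|\varphi\|^2-h(\varphi,\bar{\mathsf v}_t)+h\inf_\Delta(\varphi,\mathsf v(X_t,W_t;\Delta))+\delta h+Ch^{3/2}+o(1)\\&\le(1+Ch)\,\mathcal E_t+2\delta h+o(1).\end{aligned}$$

The event $X_t\notin\mathcal X_t$ contributes $o(1)$. Iterating over the $1/h$ stages yields

$$\mathbf E\mathcal E_T\le e^C(\mathbf E\mathcal E_0+2\delta)+o(1)\le C\delta$$

for large $d$. By Markov's inequality, $\mathcal E_T\le C\delta/\varepsilon$ with probability at least $1-\varepsilon/2$.

*Removing the torus and the dither.* Suppose that $\mathcal E_T<1$, that $\|X\|\le C_0$, and that the dithers have average norm at most $C'\theta$. The last two events have probability $1-o(1)$. Then $\|q(W_T)-\sigma^{\mathcal A}_{T,3}\|_F\le\sqrt{2\mathcal E_T}$, so all four laws in (5) have second moments at most $C'$.

Let $f$ be $1$-Lipschitz with $f(0)=0$. Compose it, coordinate by coordinate, with the triangle wave of period $1/\theta$ that is the identity on $[-\frac1{4\theta},\frac1{4\theta}]$. This gives a periodic $1$-Lipschitz function that differs from $f(x)$ by at most $8\theta\|x\|^2$. Mollifying at scale $\theta$ changes it by at most $\theta$ and makes its $H^s$ norm at most $C$. Adding the dithers changes its averages by at most $C'\theta$.

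By Kantorovich duality, the left-hand side of (5) is thus at most $C'\theta+C\sqrt{\mathcal E_T}$. Choose $\theta$ small, and then choose $\delta$ small. ∎

An algorithm with values in $Q$ cannot be Lipschitz unless it is constant. As in [11], the relevant competitors are roundings of stable algorithms.

**Corollary 5.2.** *Let $\Phi$ be $1$-Lipschitz and let $L,\varepsilon>0$. There is a finite list of schedules for which the following holds for all large $d$. Run each schedule, project its output onto $Q^{d\times k}$, and let $\widehat W$ be the projection with the smallest loss. Let $\mathcal B$ be any algorithm with values in $Q^{d\times k}$ such that $\mathbf E|\mathcal B(X)-\mathcal A(X)|^2\le\beta^2$ for some $L$-stable $\mathcal A$. Then, with probability at least $1-\varepsilon$,*

$$\mathcal L(\widehat W)\le\mathbf E\,\mathcal L(\mathcal B(X))+C'\beta+\varepsilon,$$

*where $C'$ depends only on $\alpha$ and $p$.*

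*Proof.* Apply Theorem 5.1 to $\mathcal A$ with accuracy $\varepsilon'$. On the event (5), $\mathcal L(W_T)\le\mathbf E\mathcal L(\mathcal A(X))+\varepsilon'$. The function $\operatorname{dist}(w,Q)^2-w^2$ is $2$-Lipschitz, so (5) also gives

$$|W_T-\mathsf P_Q(W_T)|^2\le\beta^2+3\sqrt k\,\varepsilon',$$

where $\mathsf P_Q$ is the projection. For all $W,W'$, the losses $\mathcal L(W)$ and $\mathcal L(W')$ differ by at most $\sqrt{d/n}\,\|X\|\,|W-W'|$. Apply this to the pair $W_T,\mathsf P_Q(W_T)$ and to the pair $\mathcal A,\mathcal B$, and take $\varepsilon'$ small. ∎

The procedure in Corollary 5.2 needs no access to $\mathcal A$ or $\mathcal B$. In this model, any loss that a stable algorithm can reach can therefore be reached with $O(1)$ passes over the data.

**Example 5.3 (capacity).** Let $Q=\{\pm1\}$ and $y_i=\pm1$, and fix a Lipschitz network on top of the first layer. Suppose that for every $\beta>0$ there is an $L$ with the following property: for large $d$, some binary algorithm within distance $\beta$ of an $L$-stable one attains margin $\gamma_0$ on all but an expected $\beta n$ samples. Apply Corollary 5.2 to a ramp loss. For every $\varepsilon>0$, PC then finds binary weights with margin $\gamma_0-\varepsilon$ on all but $\varepsilon n$ samples, with probability at least $1-\varepsilon$.

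**ProxConnect $\subseteq$ stable algorithms.** Fix a schedule, and fix a seed for which all $\|B_t\|$ and $|N_t|$ are bounded by a constant. This holds with probability $1-o(1)$. On $\{\|X\|\le C_0\}$, each of the $TK$ steps maps bounded sets to bounded sets and is Lipschitz there, by Proposition 3.1 and Lemma A.1(i). After the projection and clipping described in Section 2, PC is stable with a constant independent of $d$. Thus PC and stable algorithms reach the same statistics in the limit, among weights in $[-1,1]^{d\times k}$.

## 6 Conclusion

We proved that the ProxConnect update (2), with a suitable schedule, trains quantized networks as well as any stable algorithm. The proof never computes the optimal loss. It turns the competing algorithm into a schedule and shows that gradient steps follow it.

The result assumes Gaussian inputs and a fixed number of first-layer units. Reference weights must be available to the algorithm, so learning a hidden teacher is not covered. The schedules anneal a surrogate loss and input noise in addition to the quantizer, and we make no optimality claim for BinaryConnect with a fixed loss. The guarantees hold up to an arbitrary $\varepsilon>0$, and the number of steps and the size of the list grow very quickly as $\varepsilon$ decreases. Natural next questions are whether simpler schedules suffice and whether the width can grow with $d$.

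## A Proofs

For a target $\sigma\in\mathcal K$, write $F(X,W)=\frac d2\|S(X,W)-\sigma\|^2=\ell+\mathsf r$. Gradients and Hessians are taken in $W$. For a direction $(\dot X,\Delta)$, let $S'$ and $S''$ be the first two derivatives of $z\mapsto S(X+z\dot X,W+z\Delta)$ at $z=0$. The $L^2$ norm of a random array $M$ is $(\mathbf E|M|^2)^{1/2}$.

### A.1 Proofs for Section 3

*Proof of Proposition 3.1.* Let $f_1=S_1-\sigma_{t,1}$. It is bounded in $H^s$, and hence in $C^2$, uniformly in $W$. The second derivative of the first term of $\mathsf r_t$ along $\Delta$ is

$$d\|S_1'\|^2+\sum_j\Delta_j^\top\nabla^2f_1(V_j+\zeta_j)\Delta_j\ge-C\|\Delta\|_F^2.$$

Up to a constant, the second term is $\frac1{2d}\|V^\top V\|_F^2-\langle V^\top V,\sigma_{t,3}\rangle$. Here $\|V^\top V\|_F^2$ is convex, being the fourth power of a Schatten norm, and the remaining quadratic has bounded Hessian. So $\frac12\|\cdot\|_F^2+\eta\mathsf r_t$ is $\frac12$-strongly convex, which gives the claims about the quantizer. ∎

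We next collect the Taylor estimates used below. Let $H_W=\nabla^2F(X,W)$, and let $\xi_W$ be the derivative of $\nabla F(X,W)$ with respect to $X$ in the direction $\dot X$.

**Lemma A.1.** *Let $\|X\|,\|X'\|,|W|,|W'|\le B$. Let $\Delta$ be centered, coupled with $\dot X$, and of covariance at most $B^2I$. The following hold with constants that depend polynomially on $B$.*

*(i) $|\nabla F|\le C$ and $\|H_W\|\le C$. Between $(X,W)$ and $(X',W')$, both $S$ and $\nabla F$ change by at most $C(\|X-X'\|+|W-W'|)$, in the norms $\|\cdot\|$ and $|\cdot|$ respectively.*

*(ii) $\mathbf ES'=0$, $\ \mathbf E\|S'\|^2\le C/d$, and $\mathbf E\|S''\|\le C$.*

*(iii) Suppose that every unit linear functional of $\Delta$ is $B$-subgaussian. Then, with remainders measured in $L^2$,*

$$\begin{aligned}S(X+\sqrt h\dot X,W+\sqrt h\Delta)&=S+\sqrt hS'+\tfrac h2S''+O(h^{3/2}),\\ \nabla F(X+\sqrt h\dot X,W+\sqrt h\Delta)&=\nabla F+\sqrt h(\xi_W+H_W\Delta)+O(h).\end{aligned}$$

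*Moreover, $S''=O(1)$ in $L^2$.*

*(iv) $\xi_W$ is Gaussian with covariance at most $CI$. The $L^2$ distance between $\xi_W+H_W\Delta$ and $\xi_{W'}+H_{W'}\Delta$ is at most $C(|W-W'|+d^{-1/2})$.*

*The same statements hold with $\mathsf r$ in place of $F$.*

*Proof.* Write $S-\sigma=(f_1,f_2,\Lambda)$. The gradient $\nabla F$ consists of the first $k$ columns of

$$\nabla f_1(V+\zeta)+2V\Lambda+\tfrac dnX^\top\nabla f_2(R+\zeta').\tag{6}$$

Here $\nabla f_1$ acts row by row, and $\nabla f_2$ acts sample by sample with the label coordinate dropped. The functions $f_1,f_2$ are bounded in $C^4$ and $\mathsf e$ is Lipschitz, so (i) follows.

For (ii), the array $u$ in (3) is centered with covariance at most $CI$. Since $S_2'=\frac1n\sum_iD\mathsf e(R_i+\zeta_i')u_i$, we get $\mathbf E\|S_2'\|^2\le Cn/n^2$. The other two components of $S'$ are treated in the same way. Also,

$$\|S''\|\le C\big(|\Delta|^2+|u|^2+\|\dot X\||\Delta|\big).$$

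For (iii), $R_i$ changes by $\sqrt hu_i+hv_i$, where $v=\dot X\Delta$. Each of $\|u_i\|$, $\|\Delta_j\|$, $\|\dot X\|$ and $|v|\le\|\dot X\||\Delta|$ has bounded moments of every fixed order. Expanding first in $hv_i$ and then in $\sqrt hu_i$, the remainder for $\mathsf e(R_i+\zeta_i')$ is at most

$$C\big(h^{3/2}\|u_i\|^3+h^{3/2}\|u_i\|\|v_i\|+h^2\|v_i\|^2\big).$$

Averaging over $i$ proves the first expansion for $S_2$. The argument for $S_1$ is the same with $v=0$, and $S_3$ is exactly quadratic.

For the second expansion, the remainder in the linearization of $\nabla f_2(R_i+\zeta_i')$, with $f_2$ held fixed, is at most $Ch(\|u_i\|^2+\|v_i\|)$. The analogous bound holds for $f_1$. The triple $(f_1,f_2,\Lambda)$ itself changes by $\sqrt hS'+O(h)$. All products of two increments in (6) are $O(h)$, by the moment bounds above.

For (iv), differentiate (6). The terms that come from the change in $(f_1,f_2,\Lambda)$ are $O(\|S'\|)$, which is $O(d^{-1/2})$ in $L^2$. The other terms are

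$$\nabla^2f_1\,\Delta+2\Delta\Lambda+\tfrac dn\big(\dot X^\top\nabla f_2+X^\top(\nabla^2f_2\,u)\big).$$

The arrays $\nabla^2f_1$, $\nabla f_2$, $\nabla^2f_2$ have bounded entries and are $C$-Lipschitz in $W$ for the norm $|\cdot|$. The matrices $V$ and $\Lambda$ are also Lipschitz in $W$. Since $\Delta$ and $u$ have bounded covariance, the stated distance bound follows. Finally, $\xi_W$ is linear in $\dot X$, and (i) gives $\|\xi_W\|_F\le C\|\sqrt d\dot X\|_F$. This bounds its covariance. ∎

### A.2 Proofs for Section 4.1

*Proof of Proposition 4.1.* As a function of $X_t$, the matrix $M_t$ is an average of translates of $\mathcal A$, so it is $L$-stable. Given $X_t$, the centered matrix $\Delta_t^{\mathcal A}$ is therefore an $L$-Lipschitz function, in Frobenius norm, of the standard Gaussian matrix $\sqrt d\dot X$. The Poincaré inequality bounds its covariance by $L^2I$, and Gaussian concentration makes its unit linear functionals $L$-subgaussian. Apply Lemma A.1(ii) and (iii) conditionally on $X_t$ and the dithers. Then take expectations, using that $\|X_t\|$ has bounded moments. ∎

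We record a concentration estimate for later use. Let $f$ be $C$-Lipschitz. As functions of $X_t$, the quantities $\int f\,d\mu(M_t)$, $\int f\,d\nu(X_t,M_t)$ and the entries of $q(M_t)$ have gradients of Frobenius norm at most $C(1+\|X_t\|)$. The entries of $X_t$ have variance at most $1/d$, so the Poincaré inequality gives

$$\operatorname{Var}\int f\,d\mu(M_t)+\operatorname{Var}\int f\,d\nu(X_t,M_t)+\mathbf E\|q(M_t)-\sigma^{\mathcal A}_{t,3}\|_F^2\le C/d.\tag{7}$$

### A.3 Proofs for Section 4.2

A *profile* $\Pi=(\Pi^a_j,\Pi^b_i,\Pi^c_i)$ is an array with the same shape as $(a_j,b_i,c_i)$. For an arbitrary $V\in\mathbb R^{d\times m}$, define $a,b,c$ by (3), and set

$$\mathsf J(X,V,\Pi;\Delta)=\frac1d\sum_j\langle\Pi_j^a,a_j\rangle+\frac1n\sum_i\big(\langle\Pi^b_i,b_i\rangle+\langle\Pi^c_i,c_i\rangle\big),\qquad\mathcal H(X,V,\Pi)=\inf_{\text{moves }\Delta}\mathsf J.$$

Let $\operatorname{dist}(\Pi,\Pi')$ be the minimum of $|\Pi-\Pi'|$ over permutations of the indices $j$ and, separately, of the indices $i$. Let $\|\Pi\|_\infty$ be the largest absolute entry of $\Pi$.

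**Lemma A.2.** *Fix $B$, and let $C$ depend on $B$. There is a set $\mathcal X_t\subset\{\|X\|\le C_0\}$ with $\Pr(X_t\in\mathcal X_t)=1-o(1)$ such that*

$$\mathcal H(X,V,\Pi)\le\mathcal H(X',V',\Pi')+C\|\Pi\|_\infty\|q^{1/2}-q'^{1/2}\|_F+C\operatorname{dist}(\Pi,\Pi')+o(1)$$

*for all $X,X'\in\mathcal X_t$, whenever $|V|,|V'|,\|\Pi\|_\infty,\|\Pi'\|_\infty\le B$. Here $q=V^\top V/d$ and $q'=V'^\top V'/d$.*

*Proof.* Fix a move and let $\|X\|,\|X'\|\le C_0$. Then $|a|,|b|,|c|\le C$. The arrays $u,u'$ formed from $(X,V)$ and $(X',V')$ satisfy $\mathbf E|u-u'|^2\le C(|X-X'|^2+|V-V'|^2)$, because the covariance of $\Delta$ is bounded. Taking the infimum over moves, we obtain

$$\mathcal H(X,V,\Pi)-\mathcal H(X',V',\Pi')\le C\|\Pi\|_\infty\big(|X-X'|+|V-V'|\big)+C|\Pi-\Pi'|.\tag{8}$$

*Dependence on $V$.* The functional $\mathsf J$ involves $\dot X$ only through the pair $(\dot XV,\dot X^\top\Pi^b)$, where we view $\Pi^b$ as an $np\times m$ matrix. Let $P$ be the projection onto the column space of $V$, and let $\ddot X$ be an independent copy of $\dot X$. Consider

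$$\Theta=\Big(\dot XV,\ \big(\dot X(I-P)+\ddot XP\big)^\top\Pi^b\Big).$$

Its two components are independent, so its law depends on $V$ only through $q$. It differs from the original pair by $P(\ddot X-\dot X)^\top\Pi^b$, whose expected squared Frobenius norm is at most $2m\|\Pi^b\|_F^2/d\le C$.

Suppose first that $q=q'$. Given a move for $V$, keep $\Delta$ and $\Theta$, and redraw $\dot X$ from its conditional law given $\Theta$ in the construction for $V'$. This produces a move for $V'$ whose value of $\mathsf J$ differs by $O(d^{-1/2})$.

In general, write $V=\sqrt d\,Zq^{1/2}$ with $Z^\top Z=I$. The matrix $\sqrt d\,Zq'^{1/2}$ has Gram matrix $q'$ and lies at distance $\|q^{1/2}-q'^{1/2}\|_F$ from $V$ in the norm $|\cdot|$. Together with (8), this gives

$$\mathcal H(X,V,\Pi)\le\mathcal H(X,V',\Pi)+C\|\Pi\|_\infty\|q^{1/2}-q'^{1/2}\|_F+O(d^{-1/2}).\tag{9}$$

*Dependence on $X$.* Let $\widetilde X_t$ be the Frobenius projection of $X_t$ onto $\{\|X\|\le C_0\}$, and put $\bar{\mathcal H}(V,\Pi)=\mathbf E\,\mathcal H(\widetilde X_t,V,\Pi)$. By (8), $\mathcal H(\widetilde X_t,V,\Pi)$ is a $(C/d)$-Lipschitz function of standard Gaussians. It therefore deviates from its mean by more than $d^{-1/4}$ with probability at most $2\exp(-d^{3/2}/C)$.

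The admissible pairs $(V,\Pi)$ have a $d^{-1/4}$-net of size $\exp(Cd\log d)$. By a union bound and (8), there is a set $\mathcal X_t\subset\{\|X\|\le C_0\}$ of probability $1-o(1)$ on which $\mathcal H=\bar{\mathcal H}+O(d^{-1/4})$ for all $(V,\Pi)$ simultaneously.

The law of $\widetilde X_t$ is invariant under permutations of columns and of samples. Hence $\bar{\mathcal H}$ is invariant under permuting the indices $j$ in $(V,\Pi^a)$ and the indices $i$ in $(\Pi^b,\Pi^c)$. These permutations leave $q$ unchanged. We may thus replace $X$ by $X'$ and apply the permutations that attain $\operatorname{dist}(\Pi,\Pi')$, at a cost of $o(1)$. Then (9) and (8) complete the proof. ∎

We also need a standard energy estimate for degenerate diffusions [21].

**Lemma A.3.** *On a torus, let $\mathcal Df=\langle b,\nabla f\rangle+\frac12\langle a,\nabla^2f\rangle$ with $a\succeq0$. Suppose that $a,b$ and their derivatives up to order $s+2$ are bounded by $C$, and that $-Ca\preceq\partial_la\preceq Ca$ for all $l$. Then $(\mathcal Df,f)_{H^s}\le O(1)\|f\|_{H^s}^2$ for all $f\in H^{s+2}$.*

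*Proof.* Put $D=\sum_{|\beta|\le s}\int\|a^{1/2}\nabla\partial^\beta f\|^2$. We have $g\mathcal Dg=\frac12\mathcal D(g^2)-\frac12\|a^{1/2}\nabla g\|^2$, and integration by parts gives $\int\mathcal D(g^2)\le C\int g^2$. Therefore

$$\sum_{|\beta|\le s}\int\partial^\beta f\;\mathcal D\partial^\beta f\le C\|f\|_{H^s}^2-D/2.$$

The commutator $\partial^\beta\mathcal Df-\mathcal D\partial^\beta f$ equals $\frac12\sum_l\beta_l\langle\partial_la,\nabla^2\partial^{\beta-e_l}f\rangle$, plus terms with at most $s$ derivatives of $f$. By assumption, $\partial_la=a^{1/2}Ea^{1/2}$ for some $E$ with $\|E\|\le C$. So $\langle\partial_la,Z\rangle$ is at most $C\|a^{1/2}Z\|_F$ in absolute value, for every matrix $Z$.

The commutators thus contribute at most $C\|f\|_{H^s}(\sqrt D+\|f\|_{H^s})$, which is at most $D/2+C\|f\|_{H^s}^2$. ∎

*Proof of Theorem 4.2.* Fix $X$, $W$ and the dithers, and write $\varphi=(f_1,f_2,\Lambda)$. The bound $\|\varphi\|\le2$ gives $|V|\le C$. Let $\Pi$ be the profile that appears in (4). The quantity to be bounded is $\mathcal H(X,V,\Pi)$, and $\|\Pi\|_\infty\le C\|\varphi\|$. Take $\mathcal X_t$ from Lemma A.2.

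Let $\hat\rho_1$ and $\hat\rho_2$ be the empirical laws, on the two tori, of the points $V_j+\zeta_j$ and $R_i+\zeta_i'$.

*Averaged coefficients.* Let $(X',M')$ be a copy of $(X_t,M_t)$, with associated arrays $V',R'$. Let $a_j,b_i,c_i$ be the coefficients (3) of its move $\Delta_t^{\mathcal A}$. Choose $j$ and $i$ uniformly at random, and write

$$(x_1,a)=(V_j',a_j),\qquad(x_2,b,c)=(R'_i,b_i,c_i).$$

The norms of $a,b,c$ have expectation at most $C$.

Let $\kappa$ be the density of the dither on the relevant torus. It is smooth and strictly positive. For $l=1,2$, set

$$\rho_l(w)=\mathbf E\,\kappa(w-x_l),\qquad \mathsf k_l(w,x)=\kappa(w-x)/\rho_l(w).$$

Then $1/C\le\mathsf k_l\le C$, and the derivatives of $\mathsf k_l$ up to order $s+2$ are bounded by $C$. Define

$$\begin{aligned}\mathcal D_1f(w)&=\tfrac12\big\langle\mathbf E[a\,\mathsf k_1(w,x_1)],\nabla^2f(w)\big\rangle,\\ \mathcal D_2f(w)&=\big\langle\mathbf E[b\,\mathsf k_2(w,x_2)],\nabla f(w)\big\rangle+\tfrac12\big\langle\mathbf E[c\,\mathsf k_2(w,x_2)],\nabla^2f(w)\big\rangle.\end{aligned}$$

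Both operators satisfy the hypotheses of Lemma A.3, because $a,c\succeq0$ and $\|\nabla_w\mathsf k_l\|\le C\mathsf k_l$.

In the definitions of $\sigma_t^{\mathcal A}$ and $\bar{\mathsf v}_t$, the dithers are independent of the martingale. Consequently $f_l=\mathsf e(\hat\rho_l-\rho_l)$, and (4) gives

$$(\varphi,\bar{\mathsf v}_t)=\langle\Lambda,\mathbf Ea\rangle+\sum_{l=1}^2\int\mathcal D_lf_l\,d\rho_l.\tag{10}$$

*Matching the two point clouds.* Put

$$\omega_l(x)=\int\mathsf k_l(w,x)\,\hat\rho_l(dw)-1=(\mathsf k_l(\cdot,x),f_l)_{H^s}.$$

The absolute value of $\omega_l$ is at most $\bar\omega:=C\|\varphi\|$. Also $\mathbf E\,\omega_l(x_l)=0$, since $\mathbf E\,\mathsf k_l(w,x_l)=1$ for all $w$. It follows that

$$\mathsf K_l(x,dw)=\frac{\mathsf k_l(w,x)+\bar\omega-\omega_l(x)}{1+\bar\omega}\,\hat\rho_l(dw)$$

is a Markov kernel with $\mathbf E\,\mathsf K_l(x_l,\cdot)=\hat\rho_l$. Its density with respect to $\hat\rho_l$ is $C$-Lipschitz in $x$ and differs from $\mathsf k_l$ by at most $C\|\varphi\|$.

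Given $X'$, draw independent points from $\mathsf K_1(V_j',\cdot)$ for each $j$ and from $\mathsf K_2(R_i',\cdot)$ for each $i$. Let $\Pi'$ be the profile in (4), with the derivatives of $f_1,f_2$ evaluated at these points.

For any Borel set, the fraction of sampled points in it has mean equal to its $\hat\rho_l$-measure. The variance of this fraction is $O(1/d)$, by conditional independence and (7). Apply this to the cells of an arbitrarily fine partition of the torus. It shows that the empirical law of the sampled points is within $o(1)$ of $\hat\rho_l$ in expected $2$-Wasserstein distance.

An optimal coupling between two empirical laws with the same number of points is given by a permutation. Since $f_1,f_2$ are bounded in $C^3$, we conclude that $\mathbf E\operatorname{dist}(\Pi,\Pi')=o(1)$. The bound on the density of $\mathsf K_l$ also gives

$$\mathbf E\,\mathsf J(X',V',\Pi';\Delta_t^{\mathcal A})\le\langle\Lambda,\mathbf Ea\rangle+\sum_l\int\mathcal D_lf_l\,d\hat\rho_l+C\|\varphi\|^2.\tag{11}$$

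*Comparison.* By Jensen's inequality, $\sigma^{\mathcal A}_{t,3}\succeq q(M_0)\succeq c_1I$. We use the bound $\|A^{1/2}-A'^{1/2}\|_F\le c_1^{-1/2}\|A-A'\|_F$, valid for $A\succeq0$ and $A'\succeq c_1I$. With (7), it gives

$$\mathbf E\|q(W)^{1/2}-q(M')^{1/2}\|_F\le C\|\varphi\|+o(1).$$

Now apply Lemma A.2, bound $\mathcal H(X',V',\Pi')$ by $\mathsf J(X',V',\Pi';\Delta_t^{\mathcal A})$, and take expectations. The event $X'\notin\mathcal X_t$ contributes $o(1)$, because $\mathsf J$ has a bounded second moment. By (10) and (11),

$$\mathcal H(X,V,\Pi)-(\varphi,\bar{\mathsf v}_t)\le\sum_l\int\mathcal D_lf_l\,d(\hat\rho_l-\rho_l)+C\|\varphi\|^2+o(1).$$

The Fourier coefficients of $f_l=\mathsf e(\hat\rho_l-\rho_l)$ decay with exponent $2s$, so $f_l\in H^{s+2}$. Each integral therefore equals $(\mathcal D_lf_l,f_l)_{H^s}$, which is at most $C\|\varphi\|^2$ by Lemma A.3. ∎

### A.4 Proofs for Section 4.3

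*Proof of Theorem 4.3.* Put $\gamma=\lambda\eta$ and $K=\lceil\tau/\gamma\rceil$, where $\tau\ge1$. We will choose $\varsigma,\tau,\eta,h$ in this order. The constants in $O_K(\cdot)$ may depend on the first three, but not on $h$ or $d$.

Write $H=H_W$ and $\xi=\xi_W$. Let $\mathcal Q(\Delta)$ be $\frac1{2d}$ times the expected second derivative of $F$ along $(\dot X,\Delta)$. Computing this derivative in two ways, and using Lemma A.1(ii), we get

$$\mathcal Q(\Delta)=\mathcal Q(0)+\frac1d\,\mathbf E\Big[\langle\xi,\Delta\rangle+\tfrac12\langle\Delta,H\Delta\rangle\Big]=(\varphi,\mathsf v(X,W;\Delta))+O(1/d).\tag{12}$$

The gradient steps start from $W^0=W+\sqrt{\varsigma h}N$. By Lemma A.1(iii) and the independence of $N$ and $\dot X$,

$$\tfrac1d\,\mathbf EF(X^+,W^0)\le\tfrac12\|\varphi\|^2+h\mathcal Q(0)+C\varsigma h+Ch^{3/2}.\tag{13}$$

*Descent.* Let $W^0,\dots,W^K=W^+$ be the iterates of the stage. Put $g_l=\nabla F(X^+,W^l)$ and $\Psi=\mathrm{id}+\eta\nabla\mathsf r$. By Proposition 3.1, the update (2) reads

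$$\Psi(W^{l+1})=\Psi(W^l)-\gamma g_l.\tag{14}$$

Let $\mathcal G$ be the event that $\|\dot X\|\le C_0$ and $|N|\le2\sqrt k$. It has probability $1-o(1)$. On $\mathcal G$ and for small $h$, we have $F(X^+,W^0)\le3d$. The sublevel set $\{F\le3d\}$ is bounded in the norm $|\cdot|$, because $F$ controls $q(W)$.

From (14), $|W^{l+1}-W^l|\le2\gamma|g_l|$. Lemma A.1(i) then gives $|W^{l+1}-W^l+\gamma g_l|\le C\eta\gamma|g_l|$. For small $\eta$, induction shows that the iterates stay in the sublevel set and that, on $\mathcal G$,

$$\tfrac1dF(X^+,W^+)\le\tfrac1dF(X^+,W^0)-(1-C\eta)\,\gamma\sum_{l<K}|g_l|^2.\tag{15}$$

Suppose first that $|\nabla F(X,W)|\ge h^{1/4}$. Then $|g_0|\ge h^{1/4}/2$ on $\mathcal G$ for small $h$, and the first step lowers $F/d$ by at least $\gamma\sqrt h/8$. Since $\mathcal Q$ is bounded over all moves, this proves the theorem for small $h$. From now on we assume $|\nabla F(X,W)|<h^{1/4}$.

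*Response to the fresh randomness.* Let $\bar W^l$ be the deterministic iterates of (14) with data $X$, started from $W$. Let $\bar g_l$ be their gradients. Since $|\bar g_{l+1}|\le(1+C\gamma)|\bar g_l|$, we have $|\bar W^l-W|=O_K(h^{1/4})$.

Put $J_l=\nabla\Psi(\bar W^l)$, and define

$$\Delta_0=\sqrt\varsigma N,\qquad Y_l=\xi_{\bar W^l}+H_{\bar W^l}\Delta_l,\qquad J_{l+1}\Delta_{l+1}=J_l\Delta_l-\gamma Y_l.$$

These arrays are centered Gaussians whose covariances have norm $O_K(1)$. We may therefore add the conditions $|\Delta_l|\le O_K(1)$ to $\mathcal G$ and keep its probability $1-o(1)$.

Apply Lemma A.1(iii) at $\bar W^l$, to both $F$ and $\mathsf r$. Since $\Psi^{-1}$ is $2$-Lipschitz, induction on $l$ in (14) gives

$$W^l=\bar W^l+\sqrt h\Delta_l+O_K(h),\qquad g_l=\bar g_l+\sqrt hY_l+O_K(h),$$

with remainders measured in $L^2$ on $\mathcal G$. As $\bar g_l$ is deterministic and $Y_l$ is centered, the $L^2$ norm of $\bar g_l+\sqrt hY_l$ is at least that of $\sqrt hY_l$. Hence

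$$\mathbf E\big[|g_l|^2\mathbf 1_{\mathcal G}\big]\ge h\,\mathbf E|Y_l|^2-O_K(h^{3/2})-o(1).$$

By Lemma A.1(iv), we may evaluate all coefficients of the linear recursion at $W$ instead of $\bar W^l$. This changes $Y_l$ by $O_K(h^{1/4})+o(1)$ in $L^2$, and turns it into

$$(I-\gamma HJ_0^{-1})^l\,(\xi+\sqrt\varsigma HN).$$

Since $\|J_0-I\|\le C\eta$, this matrix power is within $C_\tau\eta$ of $e^{-\gamma lH}$ in operator norm for all $l\le K$. Here $C_\tau$ may also depend on $\tau$.

Define the positive function

$$\psi(x)=2\int_0^\tau e^{-2zx}\,dz=\frac{1-e^{-2\tau x}}{x}.$$

We compare the sum in (15) with this integral and use the independence of $\xi$ and $N$. The expected decrease in (15), restricted to $\mathcal G$, is then at least

$$\frac h{2d}\Big(\mathbf E\langle\xi,\psi(H)\xi\rangle+\varsigma\operatorname{tr}\big(H^2\psi(H)\big)\Big)-C_\tau\eta h-O_K(h^{5/4})-o(1).\tag{16}$$

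*No move gains more.* Completing the square gives

$$\langle\xi,\Delta\rangle\ge-\tfrac12\langle\xi,\psi(H)\xi\rangle-\tfrac12\langle\Delta,\psi(H)^{-1}\Delta\rangle.$$

The function $\chi(x)=1/\psi(x)-x=x/(e^{2\tau x}-1)$ is positive. By (12) and the covariance bound, every move therefore satisfies

$$\mathcal Q(0)-\mathcal Q(\Delta)\le\frac1{2d}\Big(\mathbf E\langle\xi,\psi(H)\xi\rangle+L^2\operatorname{tr}\chi(H)\Big).\tag{17}$$

Write $x_-=\max\{-x,0\}$. We have $\chi(x)\le x_-+\frac1{2\tau}$ for all $x$, and $\psi(x)\ge2\tau$ for $x\le0$. Consequently,

$$L^2\chi(x)\le2\tau\varsigma x_-^2+\frac{L^4}{8\tau\varsigma}+\frac{L^2}{2\tau}\le\varsigma x^2\psi(x)+\frac C{\tau\varsigma}.\tag{18}$$

Now combine (13) with (15)–(18). The truncated energy is at most $1$ outside $\mathcal G$, so

$$\mathbf E\min\big\{\tfrac1dF(X^+,W^+),1\big\}\le\tfrac12\|\varphi\|^2+h\inf_\Delta\mathcal Q(\Delta)+h\Big(C\varsigma+\frac C{\tau\varsigma}+C_\tau\eta+O_K(h^{1/4})\Big)+o(1).$$

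Choose $\varsigma$ small, then $\tau$ large, then $\eta$ small, and finally $h_0$ small, so that the expression in parentheses is at most $\delta$. The theorem follows from (12). ∎
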